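# Top-$K$ ranking with a monotone adversary in sublinear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the data must be read to identify the top-$K$ items when a monotone adversary adds arbitrary edges to a random comparison graph. Existing methods process the whole graph, which the adversary can inflate to order $n^2$ edges. We show that, for bounded scores, reading $O(n\log n)$ adjacency-list entries neutralizes the adversary. Afterwards, the score of any item can be estimated with error $O(\sqrt{\log(n)/k})$ from $k$ further entries of its own list, for $k$ up to a constant fraction of the degree of the random graph. The top-$K$ items are then found from $O(\log(n)\sum_i\Delta_i^{-2})$ entries, in time nearly linear in this number, where $\Delta_i$ is the gap of item $i$ to the cutoff. Up to a constant, this matches the lower bound for an active learner who may order any comparison. In contrast, restoring the spectral gap of the random graph requires reading $\Omega(n^2)$ entries. The proof rests on a new inequality for graphs weighted by inverse degrees, and on a randomized hinge loss that turns binary comparisons into measurements with symmetric noise.

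## 1 Introduction

This paper concerns the recovery of the $K$ best of $n$ items from pairwise comparisons. We work in the Bradley–Terry–Luce (BTL) model, where the items have latent scores $\boldsymbol\theta^\star\in\mathbb R^n$ and

$$
\mathbb P[\text{item } i\text{ beats item } j]=\frac{e^{\theta_i^\star}}{e^{\theta_i^\star}+e^{\theta_j^\star}}.
$$

Suppose that each pair is selected independently with probability $p\gtrsim\log(n)/n$ and then compared $L$ times. For bounded scores, the condition

$$
npL\gtrsim \frac{\log(n)}{\Delta_K^2}\tag{1}
$$

is sufficient for exact recovery and necessary in the minimax sense [CS15, CFMW19]. Here $\Delta_K$ is the gap between the $K$-th and $(K+1)$-th scores.

Yang, Chen, Orecchia and Ma [YCOM24] introduced a *monotone adversary*, who may add any edges to this random graph. They showed that the statistical requirement barely changes. Their method reweights the graph by a semidefinite program and computes a weighted maximum likelihood estimator (MLE). More recent work gives guarantees for the unweighted MLE, up to logarithmic factors [YM26, HLX26].

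These results leave the adversary one weapon. The sample complexity counts only the random edges, but the running time is at least linear in the size of the *final* graph, and the adversary chooses that size. An instance with $n\log(n)$ random edges can be buried in one with order $n^2$ edges. Like the statistical question, the computational one has a natural form, which to our knowledge has not been considered:

> *Can a monotone adversary force the statistician to read more data, or to compute for longer?*

### 1.1 Technical challenges

One would like to subsample the graph and apply an existing guarantee. Suppose, however, that the adversary splits the items into two halves and completes each half to a clique. Only an $O(p)$ fraction of each adjacency list then crosses between the halves. A sample of $n\log(n)$ entries has spectral gap $O(p\log(n))$ in expectation, however it is chosen (Theorem 3). The guarantees above all need a large spectral gap, so we must find another property that survives sampling.

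The second difficulty is precision. From $\log(n)$ single comparisons per item, the scores can be estimated uniformly only to constant accuracy, whereas $\Delta_K$ may be polynomially small. Such rough estimates can serve as reference values only if their errors cancel when averaged over the opponents of an item. A small systematic bias would prevent this, and the opponents are chosen by the adversary.

### 1.2 Main contributions

We show that the entire computational price of the adversary is a one-time set-up that reads $O(n\log(n))$ entries. The set-up does not depend on $p$, on the gaps, or on the number of added edges. After it, each item can be evaluated separately, like an arm of a bandit (Theorem 1). The total number of entries read is instance-optimal (Theorem 2), and a set-up of order $n$ is unavoidable even for comparing two given items (Theorem 3).

**Analytical contributions.** Give each edge the reciprocal of the smaller degree of its endpoints as its weight. These weights can be sampled locally. They may destroy the spectral gap, but we prove that they keep the effective resistance small, both between vertices and between averages over arbitrary vertex sets (Theorem 4).

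**Algorithmic contributions.** We replace the likelihood by a squared hinge loss with exponentially distributed random margins. Near the true scores, this loss is exactly that of a linear model with symmetric noise. Hence every odd Lipschitz function of the estimation error concentrates at zero, with no bias term and no spectral gap assumption (Theorem 5).

### 1.3 Related work

**Ranking on semi-random and general graphs.** The closest works are [YCOM24, YM26, HLX26], whose rates we compare with ours in Section 2.2. Lee, Makur and Singh [LMS26] study the spectral method under semi-random sampling. Chen [Che23] bounds the error of the MLE through effective resistances, under an additional condition on the graph. All of these methods process the entire graph. Refining an initial estimate one coordinate at a time goes back at least to [CS15]. The bias of the MLE is studied in [WSR19].

**Active ranking.** When the learner may order new comparisons, the complexity of top-$K$ recovery is governed by a sum of inverse squared gaps [HSRW19]; see [GR26] for a recent treatment. Our final stage is the standard successive elimination method [EMM06, HSRW19]. Our statistical lower bounds use the standard change of measure [KCG16].

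**Degree-based sampling.** The weights we use were proposed for speeding up random walks [ACD15]. David and Feige [DF16] proved that they give cover time $O(n^2)$ on every connected graph. The connectivity of the subgraph obtained by sampling a few edges per vertex is studied in [HKTZZ19].

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The subspace of vectors with zero sum is $\mathbf 1^\perp$. The Laplacian of a graph $\mathcal G$ is $\mathbf L_{\mathcal G}$, and its spectral gap (second smallest eigenvalue) is $\lambda_{n-1}(\mathbf L_{\mathcal G})$. For $\mathbf M\succeq0$, put $\|\mathbf f\|_{\mathbf M}^2=\mathbf f^\top\mathbf M\mathbf f$. The letters $c,C$ and the symbols $O,\Omega,\lesssim,\gtrsim$ refer to absolute constants, while $\widetilde O$ also hides logarithmic factors.

## 2 Main results

### 2.1 Problem formulation

**Semi-random comparison graph.** As in [YCOM24], an Erdős–Rényi graph with edge probability $p$ is drawn on $[n]$, and an adversary extends it to a simple graph $\mathcal G=([n],\mathcal E)$. The adversary may know the random graph and the scores. It does not see the outcomes or the random choices of the algorithm.

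**Latent scores and pairwise comparisons.** For the analysis, label the items so that $\theta_1^\star\ge\dots\ge\theta_n^\star$, and let $\boldsymbol\theta^\star\in\mathbf 1^\perp$. The algorithm is given an upper bound $\kappa\ge e^{\theta_1^\star-\theta_n^\star}$. Every edge carries $L$ independent BTL comparisons, and $y_{ij}$ is the fraction of them that $i$ wins against $j$. The gaps are

$$
\Delta_i=\theta_i^\star-\theta_{K+1}^\star\quad(i\le K),\qquad \Delta_i=\theta_K^\star-\theta_i^\star\quad(i>K).
$$

The smallest of them is $\Delta_K$, which we assume to be positive.

**Access to the data.** The graph is stored as adjacency lists, in an order chosen by the adversary. The degrees $d_i$ are known. A *probe* names an item $i$ and a position in its list, and returns the neighbor $j$ stored there together with the $L$ outcomes of that pair. No new comparison can be ordered. Running times count arithmetic operations, evaluations of elementary functions and random draws.

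### 2.2 A small pilot sample neutralizes the adversary

Let $C_0$ and $C_2$ be large absolute constants, and set

$$
k_0=\lceil C_0\kappa^2\log(n)\rceil,\qquad r_k=C_2\sqrt{\frac{\kappa\log(n)}{kL}}.
$$

---

**Algorithm 1.** Top-$K$ recovery from few probes

1. *Sample.* For every $i$, probe each position of its list independently with probability $\min\{1,k_0/d_i\}$. Let $\mathcal H$ be the graph of the pairs found.
2. *Pilot.* From the comparisons on $\mathcal H$, compute the estimate $\widetilde{\boldsymbol\theta}$ of Section 3.2.
3. *Local estimates.* Let $J_i(k)$ consist of the first $k$ neighbors $j$ in the list of $i$ for which $\{i,j\}$ is not an edge of $\mathcal H$. Whenever step 4 requests it, compute

$$
\widehat\theta_i^{(k)}=\log\frac{\sum_{j\in J_i(k)}y_{ij}\,e^{\widetilde\theta_j/2}}{\sum_{j\in J_i(k)}(1-y_{ij})\,e^{-\widetilde\theta_j/2}}.\tag{2}
$$

4. *Eliminate.* Set $\mathcal S=[n]$ and $K'=K$. For $k=k_0,2k_0,4k_0,\dots$, while $0<K'<|\mathcal S|$:
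   - Let $m_+\ge m_-$ be the $K'$-th and $(K'+1)$-th largest of the values $\widehat\theta_i^{(k)}$, $i\in\mathcal S$.
   - Accept $i\in\mathcal S$ if $\widehat\theta_i^{(k)}>m_-+2r_k$. Reject it if $\widehat\theta_i^{(k)}<m_+-2r_k$.
   - Remove these items from $\mathcal S$, and subtract the number accepted from $K'$.
5. Output the accepted items, together with $\mathcal S$ if $K'>0$.

---

The algorithm reports failure if a list runs out or an estimate is undefined. It needs neither $p$ nor the gaps.

**Theorem 1.** *Put $\lambda=np/2$, and suppose that $\lambda\ge C_1\kappa^2\log(n)$ for a large enough constant $C_1$. With probability $1-O(n^{-10})$, the following hold.*

*(a) Steps 1 and 2 make at most $2nk_0$ probes and take time $\widetilde O(\kappa^3nL)$.*

*(b) For all $i\in[n]$ and all integers $k_0\le k\le\lambda/2$,*

$$
|\widehat\theta_i^{(k)}-\theta_i^\star|\le C_2\sqrt{\frac{\kappa\log(n)}{kL}}.
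$$

*(c) If $\lambda L\Delta_K^2\ge C_3\kappa\log(n)$ for a large enough constant $C_3$, then Algorithm 1 outputs the top-$K$ items after*

$$
N\lesssim \kappa^2n\log(n)+\frac{\kappa\log(n)}{L}\sum_{i=1}^n\frac1{\Delta_i^2}\tag{3}
$$

*probes, in time $\widetilde O((N+\kappa^3n)L)$.*

*The same conclusions hold for any fixed simple graph $\mathcal G$ and any $\lambda$ with $\lambda_{n-1}(\mathbf L_{\mathcal G})\ge\lambda\ge C_1\kappa^2\log(n)$.*

In the remarks below we take $\kappa=O(1)$. The condition in (c) is then the optimal condition (1).

**Instance-optimal number of probes.** When $L=O(1)$, the sum in (3) absorbs the first term, because all gaps are bounded. Thus $N\lesssim\log(n)\sum_i\Delta_i^{-2}$. Under (1) this is $O(n^2p)$, the size of the graph *before* the adversary acts. It is much smaller when few items are near the cutoff. Even the freedom to order comparisons would save only a constant factor.

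**Theorem 2.** *Let $2\le K\le n-2$ and $\Delta_0>0$. Let $\Theta$ consist of the score vectors, in any order, whose range is at most $\log(\kappa)$ and whose $K$-th and $(K+1)$-th largest entries differ by at least $\Delta_0$. Consider an algorithm whose probes return $L$ fresh comparisons of any pair it chooses, and which finds the top-$K$ items with probability at least $1-1/n$ throughout $\Theta$. If $\boldsymbol\theta^\star\in\Theta$ also satisfies $\theta^\star_{K-1}-\theta^\star_K\ge\Delta_0$ and $\theta^\star_{K+1}-\theta^\star_{K+2}\ge\Delta_0$, then its number of probes obeys*

$$
\mathbb E_{\boldsymbol\theta^\star}N\gtrsim\frac{\log(n)}{L}\sum_{i=1}^n\frac1{\Delta_i^2}.
$$

Such an algorithm can simulate probes into any graph drawn independently of the scores, so the bound also applies in our model.

**What the adversary can force.** The next result shows that a different route to Theorem 1 was needed, and that a set-up cost is inevitable.

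**Theorem 3.** *Let $n$ be even and $np\ge C\log(n)$. Suppose that the adversary completes two fixed halves of $[n]$ to cliques, and shuffles all lists uniformly and independently.*

*(a) Suppose that an algorithm puts weights $w_{ij}\in[0,1]$ on the pairs it has probed, so that the weighted Laplacian has spectral gap at least $\mu$ with probability at least $1/2$. Then $\mathbb EN\gtrsim\mu n/p$.*

*(b) Suppose that one half has scores $\Delta/2$ and the other has scores $-\Delta/2$. An algorithm that decides which half is better, with error probability at most $1/n$ in both cases, has $\mathbb EN\gtrsim\log(n)/(pL\Delta^2)$.*

The reweighting of [YCOM24] requires $\mu\gtrsim np$, so every implementation of it makes $\Omega(n^2)$ probes. The guarantees of [YM26, HLX26], applied to a subset of the data with $L=1$, require $\mu\gtrsim\log(n)$. This again costs $\Omega(n^2)$ probes when $np$ is of order $\log(n)$, a regime in which Algorithm 1 makes $O(n\log(n))$.

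At the threshold (1), part (b) says that comparing just two given items costs $\Omega(n)$ probes. Without added edges, and with shuffled lists and $L=1$, comparing their win rates over $O(\log(n)/\Delta^2)$ entries suffices. Theorems 2 and 3 are proved in Appendix B.

**No loss of accuracy.** Taking $k=\lfloor np/4\rfloor$ in Theorem 1(b) gives $\ell_\infty$ error $O(\sqrt{\log(n)/(npL)})$ for all $np\gtrsim\log(n)$. The same rate is proved in [YCOM24] under the extra condition $npL\gtrsim\log^3(n)$. The bound of [YM26] is larger by a factor $\log(n)$, and that of [HLX26] has an additional term $\log^2(n)/(npL)$.

## 3 Two algorithmic components

We now state the guarantees for steps 1 and 2, and deduce Theorem 1 from them.

### 3.1 Degree-based sampling

For $\{i,j\}\in\mathcal E$, let $w_{ij}=1/\min\{d_i,d_j\}$. Let $\mathbf L_w$ be the corresponding Laplacian, with quadratic form

$$
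\mathcal D(\mathbf f)=\sum_{\{i,j\}\in\mathcal E}w_{ij}(f_i-f_j)^2.
$$

The total weight is at most $n$, however many edges the graph has.

**Theorem 4.** *Let $\mathcal G$ be a simple graph with $\lambda_{n-1}(\mathbf L_{\mathcal G})\ge\lambda>0$. For every $\mathbf f\in\mathbf 1^\perp$ and every nonempty $J\subseteq[n]$,*

$$
\frac1{|J|}\sum_{j\in J}|f_j|\le C\sqrt{\Big(\frac1{|J|}+\frac{\log(n)}{\lambda}\Big)\mathcal D(\mathbf f)}.
$$

The case $|J|=1$ says that all effective resistances of the weighted graph are $O(1+\log(n)/\lambda)$. In passing, the commute time identity and Matthews' bound then show that the random walk of [ACD15, DF16] has cover time $O(n\log(n))$ on every simple graph with $\lambda\ge\log(n)$.

The sampled graph inherits this inequality.

**Lemma 1.** *Suppose that $\lambda_{n-1}(\mathbf L_{\mathcal G})\ge\lambda\ge16k_0$. With probability $1-O(n^{-10})$, step 1 makes at most $2nk_0$ probes, every item has at least $\lambda/2$ incident edges outside $\mathcal H$, and $\mathbf L_{\mathcal H}\succeq(k_0/2)\mathbf L_w$.*

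Both statements are proved in Section 4.

### 3.2 A pilot estimator with random margins

Let $e$ range over the individual comparisons on $\mathcal H$, so that each edge appears $L$ times. Fix an orientation $(i,j)$ of each comparison. Let $\mathbf b_e$ be the vector with $\mathbf b_e^\top\boldsymbol\theta=\theta_i-\theta_j$, and set $s_e=1$ if $i$ wins and $s_e=-1$ otherwise. Put

$$
\mathbf H=\sum_e\mathbf b_e\mathbf b_e^\top=L\,\mathbf L_{\mathcal H},\qquad A=1+\log(\kappa).
$$

For every $e$, independently draw a margin $a_e$ such that $a_e+A$ is exponential with mean $2$, and a variable $\eta_e$ uniform on $[-2,2]$. Define

$$
\ell_e(x)=\tfrac12(a_e-s_ex)_+^2+\tfrac12(|x|-A)_+^2-\eta_ex,
\qquad
\widetilde{\boldsymbol\theta}=\arg\min_{\boldsymbol\theta\in\mathbf 1^\perp}\sum_e\ell_e(\mathbf b_e^\top\boldsymbol\theta).\tag{4}
$$

The first term produces the symmetry. The second vanishes near the truth and serves to make the objective strongly convex everywhere. The third smooths the noise. Random linear terms of this kind are familiar from private learning [CMS11].

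**Theorem 5.** *Fix $\mathcal H$, and suppose that*

$$
\|\mathbf f\|_\infty\le\rho\|\mathbf f\|_{\mathbf H}\quad\text{for all }\mathbf f\in\mathbf 1^\perp,\qquad\text{where }\rho\le\frac{c}{\kappa\sqrt{\log(n)}}\tag{5}
$$

*for a small enough constant $c$.*

*(i) With probability at least $1-n^{-20}$, the minimizer in (4) exists, is unique, and satisfies $\|\widetilde{\boldsymbol\theta}-\boldsymbol\theta^\star\|_\infty\le1/2$.*

*(ii) Let $F:\mathbf 1^\perp\to\mathbb R$ be a fixed odd function that is $\alpha$-Lipschitz with respect to $\|\cdot\|_{\mathbf H}$. With probability at least $1-2n^{-20}$,*

$$
|F(\widetilde{\boldsymbol\theta}-\boldsymbol\theta^\star)|\le C\kappa\alpha\sqrt{\log(n)}.
$$

*(iii) With probability $1-O(n^{-10})$, one can compute $\widetilde{\boldsymbol\theta}$ to $\ell_\infty$ accuracy $1/(nL)$ in time $\widetilde O(\kappa L|\mathcal E(\mathcal H)|)$.*

The proof is in Section 5.

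### 3.3 Proof of Theorem 1

Adding edges cannot decrease $\lambda_{n-1}$. By Lemma 5 in Appendix A, it therefore suffices to treat a fixed graph with $\lambda_{n-1}(\mathbf L_{\mathcal G})\ge\lambda$. Choose $C_1$ so that $\lambda\ge16k_0$, and condition on a sample $\mathcal H$ that satisfies Lemma 1. The sets $J_i(k)$ for $k\le\lambda/2$ are then well defined and deterministic.

Theorem 4 and Lemma 1 give, for $\mathbf f\in\mathbf 1^\perp$ and $|J|=k$,

$$
\frac1k\sum_{j\in J}|f_j|\le C\sqrt{\frac1{k_0L}\Big(\frac1k+\frac{\log(n)}\lambda\Big)}\;\|\mathbf f\|_{\mathbf H}.\tag{6}
$$

With $k=1$, this verifies (5) when $C_0$ is large. For every $k\le\lambda$, the coefficient in (6) is at most $C/(\kappa\sqrt{kL})$, since $1/k+\log(n)/\lambda\le2\log(n)/k$.

**Part (a).** The sampled positions can be generated by geometric skips, in time $O(nk_0)$. The claim follows from Lemma 1 and Theorem 5(iii).

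**Part (b).** The estimate (2) is $1$-Lipschitz in $\widetilde{\boldsymbol\theta}$ for the $\ell_\infty$ norm. The numerical error $1/(nL)$ is thus absorbed by $C_2$, and we may work with the exact minimizer.

Fix $i$ and $k$. Write $J=J_i(k)$ and $\boldsymbol\xi=\widetilde{\boldsymbol\theta}-\boldsymbol\theta^\star$, and put

$$
\delta_j=\theta_i^\star-\theta_j^\star,\qquad c_j=\frac1{2\cosh(\delta_j/2)}\in\Big[\frac1{2\sqrt\kappa},\frac12\Big].
$$

Item $i$ beats $j$ with probability $c_je^{\delta_j/2}$ and loses with probability $c_je^{-\delta_j/2}$. Rearranging (2) gives $\widehat\theta_i^{(k)}-\theta_i^\star=\log(U/V)$, where

$$
U=L\sum_{j\in J}y_{ij}e^{-\delta_j/2}e^{\xi_j/2},\qquad V=L\sum_{j\in J}(1-y_{ij})e^{\delta_j/2}e^{-\xi_j/2}.
$$

These comparisons lie outside $\mathcal H$, so they are independent of $\boldsymbol\xi$. Condition on a value of $\boldsymbol\xi$ with $\|\boldsymbol\xi\|_\infty\le1$. The means of $U$ and $V$ are

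$$
\overline U=L\sum_{j\in J}c_je^{\xi_j/2},\qquad\overline V=L\sum_{j\in J}c_je^{-\xi_j/2},
$$

and both are at least $kL/(2\sqrt{e\kappa})$.

The variable $U$ is a sum of $kL$ independent terms in $[0,\sqrt{e\kappa}]$, with variances $c_j^2e^{-\delta_j}e^{\xi_j}\le e$. The same bounds hold for $V$. By Bernstein's inequality, with probability $1-O(n^{-20})$,

$$
\max\Big\{\Big|\frac U{\overline U}-1\Big|,\Big|\frac V{\overline V}-1\Big|\Big\}\le C\Big(\sqrt{\frac{\kappa\log(n)}{kL}}+\frac{\kappa\log(n)}{kL}\Big).
$$

Since $k\ge k_0$, the right side is at most $1/2$, and its first term dominates. Hence

$$
\big|\log(U/V)-\log(\overline U/\overline V)\big|\le C\sqrt{\frac{\kappa\log(n)}{kL}}.\tag{7}
$$

It remains to control the effect of the pilot. Let $\bar f_j$ be $f_j$ clipped to $[-1,1]$, and define

$$
F(\mathbf f)=\log\sum_{j\in J}c_je^{\bar f_j/2}-\log\sum_{j\in J}c_je^{-\bar f_j/2}.
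$$

This function is odd, and $F(\boldsymbol\xi)=\log(\overline U/\overline V)$ when $\|\boldsymbol\xi\|_\infty\le1$. It depends only on the coordinates in $J$ and is $(e\sqrt\kappa/k)$-Lipschitz in each of them. By (6), it is therefore $\alpha$-Lipschitz for $\|\cdot\|_{\mathbf H}$ with $\alpha=C/\sqrt{\kappa kL}$. Theorem 5 gives, with probability $1-O(n^{-20})$ over the pilot,

$$
\|\boldsymbol\xi\|_\infty\le\frac12\qquad\text{and}\qquad|F(\boldsymbol\xi)|\le C\sqrt{\frac{\kappa\log(n)}{kL}}.
$$

Combining this with (7) and taking a union bound over at most $n^2$ pairs $(i,k)$ proves (b).

**Part (c).** Work on the event in (b). Consider a round with $k\le\lambda/2$ in which all earlier decisions were correct. Then $\mathcal S$ contains exactly $K'$ items of $[K]$. Let $x_+\ge\theta_K^\star$ and $x_-\le\theta_{K+1}^\star$ be the $K'$-th and $(K'+1)$-th largest true scores in $\mathcal S$. Order statistics are $1$-Lipschitz for the $\ell_\infty$ norm, so $|m_\pm-x_\pm|\le r_k$.

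An accepted item has $\theta_i^\star>m_-+r_k\ge x_-$, and so belongs to $[K]$. Conversely, if $i\in\mathcal S\cap[K]$ and $\Delta_i>4r_k$, then

$$
\widehat\theta_i^{(k)}>\theta_{K+1}^\star+3r_k\ge m_-+2r_k,
$$

and $i$ is accepted. Rejections are symmetric. By induction, all decisions are correct, and item $i$ is decided no later than the first round with $4r_k<\Delta_i$.

Some $k$ in the doubling sequence lies in $(\lambda/4,\lambda/2]$. If $C_3\ge64C_2^2$, this $k$ has $4r_k<\Delta_K$, so the algorithm stops within the range covered by (b). The last value of $k$ used for item $i$ is at most

$$
\max\Big\{k_0,\ \frac{32C_2^2\kappa\log(n)}{L\Delta_i^2}\Big\}.
$$

Each list is scanned only once, by keeping running sums in (2). The scans skip at most $2|\mathcal E(\mathcal H)|\le4nk_0$ entries in total. Summing over $i$ gives (3). Each round spends $\widetilde O(|\mathcal S|)$ time on order statistics and makes at least $|\mathcal S|$ new probes, which gives the time bound. ∎

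## 4 Analysis of degree-based sampling

The key step concerns functions with small support. A vertex whose degree is much larger than the support sends most of its edges outside the support. At any other vertex, the weights have not been reduced by much.

**Lemma 2.** *In the setting of Theorem 4, let $\mathbf g\in\mathbb R^n$ be supported on a set $B$ of size $b\le n/2$. Then*

$$
\|\mathbf g\|_2^2\le\Big(2+\frac{16b}\lambda\Big)\mathcal D(\mathbf g).
$$

*Proof.* Split $B$ into $B_{\rm hi}=\{i\in B:d_i>2b\}$ and $B_{\rm lo}=B\setminus B_{\rm hi}$.

Because the graph is simple, each $i\in B_{\rm hi}$ has at least $d_i/2$ neighbors outside $B$. Each corresponding edge contributes at least $g_i^2/d_i$ to $\mathcal D(\mathbf g)$. Therefore

$$
\sum_{i\in B_{\rm hi}}g_i^2\le2\mathcal D(\mathbf g).\tag{8}
$$

Let $\mathbf g'$ equal $\mathbf g$ on $B_{\rm lo}$ and vanish elsewhere. Only edges with an endpoint $i\in B_{\rm lo}$ contribute to $\|\mathbf g'\|_{\mathbf L_{\mathcal G}}^2$, and these edges have $w_{ij}\ge1/(2b)$. If the other endpoint $j$ is not in $B_{\rm hi}$, the contribution is $(g_i-g_j)^2$. If $j\in B_{\rm hi}$, it is $g_i^2\le2(g_i-g_j)^2+2g_j^2$. Each $j\in B_{\rm hi}$ has at most $b$ neighbors in $B_{\rm lo}$. Using (8),

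$$
\|\mathbf g'\|_{\mathbf L_{\mathcal G}}^2\le4b\,\mathcal D(\mathbf g)+2b\sum_{j\in B_{\rm hi}}g_j^2\le8b\,\mathcal D(\mathbf g).
$$

On the other hand, $b\le n/2$ and the Cauchy–Schwarz inequality give

$$
\|\mathbf g'\|_{\mathbf L_{\mathcal G}}^2\ge\lambda\Big(\|\mathbf g'\|_2^2-\frac{(\mathbf 1^\top\mathbf g')^2}n\Big)\ge\frac\lambda2\|\mathbf g'\|_2^2.
$$

Thus $\|\mathbf g'\|_2^2\le(16b/\lambda)\mathcal D(\mathbf g)$. Adding (8) finishes the proof. ∎

### 4.1 Proof of Theorem 4

We apply Lemma 2 to slices of $\mathbf f$. Truncation along level sets is a classical device; see [HLX26, Lemma 2] for another use in ranking.

Sort the entries as $f_{(1)}\ge\dots\ge f_{(n)}$. Put $m=\lfloor n/2\rfloor+1$ and $\nu=f_{(m)}$. Fix $1\le r<m$, and let $n_t=\min\{2^tr,m\}$. For each of the at most $\log_2(n)$ indices $t\ge0$ with $n_t<m$, define coordinatewise

$$
\mathbf g^{t}=\min\{\mathbf f,f_{(n_t)}\}-\min\{\mathbf f,f_{(n_{t+1})}\}.
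$$

The support of $\mathbf g^t$ has size at most $n_{t+1}-1\le\min\{2n_t,n/2\}$. At least $n_t$ of its entries equal $f_{(n_t)}-f_{(n_{t+1})}$. Lemma 2 therefore yields

$$
\big(f_{(n_t)}-f_{(n_{t+1})}\big)^2\le\Big(\frac2{n_t}+\frac{32}\lambda\Big)\mathcal D(\mathbf g^t).
$$

The slices come from non-overlapping intervals of values, so $\sum_t|g_i^t-g_j^t|\le|f_i-f_j|$ for all $i,j$. It follows that $\sum_t\mathcal D(\mathbf g^t)\le\mathcal D(\mathbf f)$. Summing the increments and using Cauchy–Schwarz,

$$
f_{(r)}-\nu\le\beta_r:=\Big(\frac2{\sqrt r}+\sqrt{\frac{32\log_2(n)}\lambda}\Big)\sqrt{\mathcal D(\mathbf f)}.
$$

Applying this bound to $-\mathbf f$ and noting that $f_{(n+1-m)}\ge\nu$ gives $\nu-f_{(n+1-r)}\le\beta_r$. Both bounds hold trivially for $r\ge m$, since their left sides are then nonpositive. Hence, for $|J|=k$,

$$
\frac1k\sum_{j\in J}|f_j-\nu|\le\frac2k\sum_{r=1}^k\beta_r\le C\sqrt{\Big(\frac1k+\frac{\log(n)}\lambda\Big)\mathcal D(\mathbf f)}.
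$$

Finally, $\mathbf f\in\mathbf 1^\perp$ implies $|\nu|\le n^{-1}\sum_{j=1}^n|f_j-\nu|$. The last display with $J=[n]$ bounds this quantity, and the triangle inequality completes the proof. ∎

### 4.2 Proof of Lemma 1

Testing $\mathbf L_{\mathcal G}$ on the indicator of vertex $i$ gives $d_i\ge\lambda(1-1/n)$. In particular $n\ge\lambda\ge16$, so $d_i\ge3\lambda/4$. The edges enter $\mathcal H$ independently, with probabilities $\pi_{ij}$ satisfying

$$
k_0w_{ij}\le\pi_{ij}\le2k_0w_{ij}\le1/6.
$$

The number of probes is a sum of independent indicators with mean $nk_0$. It exceeds $2nk_0$ with probability at most $e^{-nk_0/3}$. By Hoeffding's inequality, item $i$ has more than $d_i/3$ edges in $\mathcal H$ with probability at most $e^{-d_i/18}$. Otherwise at least $2d_i/3\ge\lambda/2$ of its edges remain.

For the spectral bound, let $\mathbf b_{ij}$ be the incidence vector of an edge. Consider the independent matrices

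$$
\mathbf 1\{\{i,j\}\in\mathcal E(\mathcal H)\}\;\mathbf L_w^{\dagger/2}\mathbf b_{ij}\mathbf b_{ij}^\top\mathbf L_w^{\dagger/2}
$$

on $\mathbf 1^\perp$. Their expectations sum to at least $k_0\mathbf I$. Their norms are at most

$$
\mathbf b_{ij}^\top\mathbf L_w^\dagger\mathbf b_{ij}=\sup_{\mathbf 0\ne\mathbf f\in\mathbf 1^\perp}\frac{(f_i-f_j)^2}{\mathcal D(\mathbf f)}\le C,
$$

by Theorem 4 and $\lambda\ge\log(n)$. Lemma 6 gives $\mathbf L_{\mathcal H}\succeq(k_0/2)\mathbf L_w$ except with probability $ne^{-ck_0}$. For large $C_0$, the failure probabilities sum to $O(n^{-10})$. ∎

## 5 Analysis of the pilot estimator

We first rewrite the loss near $\boldsymbol\theta^\star$ in terms of symmetric noise. We then analyze the estimator defined by the rewritten loss, and finally show that it coincides with $\widetilde{\boldsymbol\theta}$.

### 5.1 Reduction to symmetric noise

Put $\delta_e=\mathbf b_e^\top\boldsymbol\theta^\star$ and $u_e=a_e-s_e\delta_e$, and note that $|\delta_e|\le A-1$. We say that $e$ has *type* $0$, $1$ or $2$ according as $u_e<-1$, $-1\le u_e<1$ or $u_e\ge1$.

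Let $\tau(x)=\operatorname{sgn}(x)(|x|-1)_+$ be the soft threshold. Define a noise variable $\omega_e$ and a function $\psi_e$ of $z\in\mathbb R$ as follows.

| Type | $\omega_e$ | $\psi_e(z;\omega_e)$ |
|---|---|---|
| 0 | $\eta_e$ | $-\eta_e$ |
| 1 | $(v_e,\eta_e)$, where $v_e=s_e(u_e+1)$ | $\tau(z-v_e)-\eta_e$ |
| 2 | $t_e=s_eu_e+\eta_e$ | $z-t_e$ |

**Lemma 3.** *For $|z|\le1$, we have $\ell_e'(\delta_e+z)=\psi_e(z;\omega_e)$. Conditional on all types, the scalar coordinates of $\boldsymbol\omega=(\omega_e)_e$ are independent. Each is distributed as an odd $C$-Lipschitz function of a standard Laplace variable.*

*Proof.* We drop the index $e$. For $|z|\le1$ we have $|\delta+z|\le A$, and so

$$
\ell'(\delta+z)=-s(u-sz)_+-\eta.
$$

For type 0 the positive part vanishes. For type 2 it equals $u-sz$. For type 1 we have $u+1-sz\ge-1$, which gives $\tau(v-z)=s\,\tau(u+1-sz)=s(u-sz)_+$. This proves the first claim.

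The outcome $s\in\{\pm1\}$ has probability $e^{s\delta/2}/(2\cosh(\delta/2))$. The margin has density $\frac12e^{-(a+A)/2}$ on $a\ge-A$. When $u\ge-1$, the point $a=u+s\delta$ lies in this range for both signs. On $u\ge-1$, the joint density of $(s,u)$ is therefore

$$
\frac{e^{s\delta/2}}{2\cosh(\delta/2)}\cdot\frac12e^{-(u+s\delta+A)/2}=\frac{e^{-A/2}}{4\cosh(\delta/2)}\,e^{-u/2}.\tag{9}
$$

The right side does not depend on $s$. Thus, given type 1 or type 2, the outcome $s$ is a fair sign independent of $u$. The variable $\eta$ is independent of $(s,u)$, and different comparisons are independent. So the coordinates of $\boldsymbol\omega$ are conditionally independent and symmetric.

Let $Q$ and $q$ be the distribution function and density of one coordinate. The increasing map that carries the standard Laplace law to this law is odd. At the point mapped to $x$, its derivative is $\min\{Q(x),1-Q(x)\}/q(x)$. It remains to bound this ratio.

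For $\eta$ and $v$, the density is supported on $[-2,2]$ and bounded below there. For type 2, the variable $su$ has density $\frac14e^{-(|x|-1)/2}$ on $|x|\ge1$. For $x\ge0$, the law of $t=su+\eta$ therefore satisfies

$$
1-Q(x)\le e^{-(x-3)/2},\qquad q(x)\ge\tfrac14\,\mathbb P(su\in[x+1,x+2])=\tfrac18(1-e^{-1/2})e^{-x/2}.
$$

In each case the ratio is bounded by an absolute constant. ∎

### 5.2 Stability of the symmetric problem

Let $\gamma=1/(2e\kappa)$. Call an assignment of types *good* if $\sum_{e\text{ of type }2}\mathbf b_e\mathbf b_e^\top\succeq\gamma\mathbf H$.

**Lemma 4.** *Assume (5), and fix a good assignment. For every $\boldsymbol\omega$, the equation*

$$
\sum_e\psi_e(\mathbf b_e^\top\boldsymbol\zeta;\omega_e)\,\mathbf b_e=\mathbf 0\tag{10}
$$

*has a unique solution $\boldsymbol\zeta(\boldsymbol\omega)\in\mathbf 1^\perp$. The solution is an odd function of $\boldsymbol\omega$, and*

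$$
\|\boldsymbol\zeta(\boldsymbol\omega)-\boldsymbol\zeta(\boldsymbol\omega')\|_{\mathbf H}\le\frac2\gamma\min\big\{\|\boldsymbol\omega-\boldsymbol\omega'\|_2,\ \rho\|\boldsymbol\omega-\boldsymbol\omega'\|_1\big\}.
$$

*Proof.* Each $\psi_e$ is continuous and nondecreasing in $z$, with slope $1$ for type 2. The left side of (10) is thus the gradient of a strongly convex function on $\mathbf 1^\perp$. This gives existence and uniqueness. Oddness follows from uniqueness and the identity $\psi_e(-z;-\omega_e)=-\psi_e(z;\omega_e)$.

Let $\mathbf h=\boldsymbol\zeta(\boldsymbol\omega)-\boldsymbol\zeta(\boldsymbol\omega')$. Subtract the two equations (10) and take the inner product with $\mathbf h$. Monotonicity in $z$, together with $|\psi_e(z;\omega_e)-\psi_e(z;\omega_e')|\le\|\omega_e-\omega_e'\|_1$, gives

$$
\gamma\|\mathbf h\|_{\mathbf H}^2\le\sum_{e\text{ of type }2}(\mathbf b_e^\top\mathbf h)^2\le\sum_e|\mathbf b_e^\top\mathbf h|\,\|\omega_e-\omega_e'\|_1.
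$$

Each $\omega_e$ has at most two coordinates, so Cauchy–Schwarz bounds the right side by $\sqrt2\|\mathbf h\|_{\mathbf H}\|\boldsymbol\omega-\boldsymbol\omega'\|_2$. By (5), it is also at most $2\rho\|\mathbf h\|_{\mathbf H}\|\boldsymbol\omega-\boldsymbol\omega'\|_1$. ∎

### 5.3 Proof of Theorem 5

**Curvature.** The events $\{a_e\ge A\}$ are independent, and each has probability $e^{-A}=2\gamma$. By (5), $\mathbf b_e^\top\mathbf H^\dagger\mathbf b_e\le4\rho^2$. Lemma 6, applied as in Section 4.2, shows that

$$
\sum_{e:\,a_e\ge A}\mathbf b_e\mathbf b_e^\top\succeq\gamma\mathbf H\tag{11}
$$

except with probability $ne^{-\gamma/(16\rho^2)}\le n^{-30}$.

If $a_e\ge A$, then $e$ has type 2. So (11) implies that the assignment of types is good. Moreover, $0\le\ell_e''\le2$ almost everywhere, and $\ell_e''\ge1$ almost everywhere when $a_e\ge A$. Under (11), the objective (4) is therefore $\gamma$-strongly convex and $2$-smooth for $\|\cdot\|_{\mathbf H}$ on all of $\mathbf 1^\perp$.

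**Concentration.** Condition only on the types, and suppose that they are good. Let $F$ be odd and $\alpha$-Lipschitz. By Lemmas 3 and 4, $F(\boldsymbol\zeta)$ is distributed as an odd function of independent standard Laplace variables, so its mean is zero. That function has Lipschitz constants $C\alpha/\gamma$ for the $\ell_2$ norm and $C\alpha\rho/\gamma$ for the $\ell_1$ norm. Since $\rho\le1/\sqrt{\log(n)}$, Lemma 7 gives

$$
\mathbb P\Big(|F(\boldsymbol\zeta)|>C\kappa\alpha\sqrt{\log(n)}\ \Big|\ \text{types}\Big)\le n^{-30}.\tag{12}
$$

**Identification.** Each coordinate function is odd and $\rho$-Lipschitz. By (12) and a union bound, with probability at least $1-n^{-20}$, both (11) and

$$
\|\boldsymbol\zeta\|_\infty\le C\kappa\rho\sqrt{\log(n)}\le1/2
$$

hold. On this event $|\mathbf b_e^\top\boldsymbol\zeta|\le1$ for every $e$. Lemma 3 and (10) then show that $\boldsymbol\theta^\star+\boldsymbol\zeta$ is a stationary point of (4). By strong convexity, $\widetilde{\boldsymbol\theta}=\boldsymbol\theta^\star+\boldsymbol\zeta$. This proves (i), and (ii) follows from (12).

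**Computation.** Lemma 8 provides a matrix $\mathbf P$ with $\frac12\mathbf H\preceq\mathbf P\preceq\frac32\mathbf H$. For the norm $\|\cdot\|_{\mathbf P}$, the objective is $4$-smooth and $(2\gamma/3)$-strongly convex. Gradient descent with preconditioner $\mathbf P^\dagger$ and step size $1/4$ thus reduces the distance to $\widetilde{\boldsymbol\theta}$ by a factor $1-\Omega(1/\kappa)$ per step.

Start from $\mathbf 0$. Since $\|\widetilde{\boldsymbol\theta}\|_\infty\le A$, the initial distance is $O(An\sqrt L)$. By (5), $\widetilde O(\kappa)$ steps give $\ell_\infty$ accuracy $1/(nL)$. Each step takes time $\widetilde O(L|\mathcal E(\mathcal H)|)$, which proves (iii). ∎

## 6 Discussion

A monotone adversary can make it quadratically expensive to restore the spectral gap, but it cannot make top-$K$ ranking expensive. After a set-up of nearly linear size in $n$, the stored comparisons are as useful as comparisons ordered on demand, throughout the range (1). Three questions remain.

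- *Dependence on $\kappa$ and $L$.* Our algorithm takes an upper bound on $\kappa$ as input and requires $np\gtrsim\kappa^2\log(n)$. The upper and lower bounds match up to a constant when $\kappa$ and $L$ are bounded. We do not know the optimal set-up cost when they grow.
- *Adversaries who see outcomes.* The guarantees of [YM26] allow the added edges to depend on the initial outcomes. Our proof uses the independence of the graph and the outcomes, and does not cover that model.
- *Other comparison models.* Theorem 4 is purely graph-theoretic, but the cancellation in (9) uses the logistic link. An analogue for the Thurstone model would need a different pilot estimator.

## A Auxiliary lemmas

We use the following known results.

**Lemma 5** ([Tro15, Section 5.3]; [YCOM24, Appendix A]). *If $np\ge C\log(n)$, then with probability at least $1-n^{-10}$ the Erdős–Rényi graph has spectral gap at least $np/2$ and maximum degree at most $2np$.*

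**Lemma 6** (Matrix Chernoff bound, [Tro15, Theorem 5.1.1]). *Let $\mathbf X_e$ be finitely many independent positive semidefinite matrices of dimension at most $n$, with $\|\mathbf X_e\|\le R$ and $\sum_e\mathbb E\mathbf X_e\succeq\mu\mathbf I$. Then $\sum_e\mathbf X_e\succeq(\mu/2)\mathbf I$ with probability at least $1-ne^{-\mu/(8R)}$.*

**Lemma 7** ([Tal91, BL97]). *Let $\mathbf Z$ have independent coordinates with density $\frac12e^{-|x|}$. If $G$ is $\alpha_2$-Lipschitz for the $\ell_2$ norm and $\alpha_1$-Lipschitz for the $\ell_1$ norm, then for every $t>0$,*

$$
\mathbb P\big(|G(\mathbf Z)-\mathbb EG(\mathbf Z)|>t\big)\le2\exp\big(-c\min\{t^2/\alpha_2^2,\ t/\alpha_1\}\big).
$$

**Lemma 8** ([KS16]). *Let $\mathbf H$ be the Laplacian of a connected weighted graph with $n$ vertices and $m$ edges. With probability $1-O(n^{-10})$, one can compute in time $\widetilde O(m)$ a factorization of a matrix $\mathbf P$ with $\frac12\mathbf H\preceq\mathbf P\preceq\frac32\mathbf H$, such that $\mathbf P^\dagger$ can be applied in time $\widetilde O(m)$.*

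## B Proofs of the lower bounds

Both proofs use two standard facts. First, the second derivative of $\log(1+e^x)$ is at most $1/4$. Two Bernoulli laws whose log-odds differ by $x$ therefore have Kullback–Leibler (KL) divergence at most $x^2/8$. Second, for $n\ge4$ and $\varepsilon\le\min\{2/n,1/4\}$, two laws that can be distinguished with both error probabilities at most $\varepsilon$ have KL divergence $\Omega(\log(n))$.

### B.1 Proof of Theorem 2

Fix an item $i$. If $i>K$, raise its score to $\theta_K^\star+\Delta_0$. If $i\le K$, lower it to $\theta_{K+1}^\star-\Delta_0$. By the assumptions on the adjacent gaps, the new vector belongs to $\Theta$ and has a different top-$K$ set. Recentering it does not affect the comparisons. The score of $i$ has moved by $\Delta_i+\Delta_0\le2\Delta_i$.

Let $N_i$ be the number of probes that involve $i$. By the chain rule, the KL divergence between the two transcripts is at most $(L\Delta_i^2/2)\,\mathbb E_{\boldsymbol\theta^\star}N_i$. The algorithm distinguishes the two vectors, so

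$$
\mathbb E_{\boldsymbol\theta^\star}N_i\gtrsim\frac{\log(n)}{L\Delta_i^2}.
$$

Summing over $i$ and using $\sum_iN_i=2N$ proves the theorem. ∎

### B.2 Proof of Theorem 3

Condition on the event that the random graph has maximum degree at most $2np$. By Lemma 5, this changes probabilities by $O(n^{-10})$ and increases $\mathbb EN$ by at most a factor of two. We may assume that no position is probed twice. Call a probe *crossing* if it returns an edge between the halves, and let $X$ be the number of crossing probes.

Every list has at least $n/2-1$ entries, of which at most $2np$ are crossing. Given the graph and the past probes, the unread entries of a list are uniformly arranged among its unread positions. Before each of the first $\lfloor n/4\rfloor$ probes into a list, at least $n/4$ entries are unread. Each such probe is therefore crossing with conditional probability at most $8p$.

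If a list receives more than $n/4$ probes, its total number of crossing entries is at most $8p$ times the number of probes it receives. Adding the two contributions gives

$$
\mathbb EX\le16p\,\mathbb EN.\tag{13}
$$

For (a), test the weighted Laplacian on the vector that equals $1$ on one half and $-1$ on the other. This bounds the spectral gap by $4X/n$. Hence $\mathbb EX\gtrsim\mu n$, and (13) gives the claim.

For (b), only crossing comparisons have different laws under the two hypotheses, and their log-odds differ by $2\Delta$. The KL divergence between the transcripts is thus at most $(L\Delta^2/2)\,\mathbb EX$. It must be $\Omega(\log(n))$, and (13) again gives the claim. ∎
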